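# Exact recovery in the functional convolution model with intermittent noise

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous cherchons combien de courbes permettent de retrouver sans erreur le noyau $\theta$ du modèle fonctionnel de convolution, observé continûment sur $[0,1]$, lorsque le bruit s'annule par intervalles. La covariable est indépendante du bruit et possède une composante brownienne, éventuellement intégrée. Nous obtenons un seuil optimal, hors cas d'égalité. Par exemple, si le bruit cesse à un instant inconnu $a$, alors $n$ courbes suffisent dès que $n(1-a)>1$. Pour un bruit de pont brownien, elles ne suffisent pas si $n(1-a)<1$.

**Mots-clés.** Données fonctionnelles ; Reconstruction exacte ; Borne inférieure.

**Abstract.** We ask how many curves are needed to recover $\theta$ without error in the model $Y(t)=\int_0^t\theta(s)X(t-s)ds+\epsilon(t)$, observed continuously on $[0,1]$, when the noise vanishes on some intervals. The input is independent of the noise and has a Brownian, or integrated Brownian, component. Let $Q(t)$ be the total noise-free time of the sample before $t$, minus the length of the unknown part of $\theta$ before $t$. We recover $\theta$ exactly up to the first maximizer of $Q$, without knowing where the noise vanishes. If the noise is Gaussian and nondegenerate outside finitely many fixed intervals, no unknown stretch of $\theta$ after the last maximizer can be recovered. For instance, if the noise stops at time $a$, then $n$ curves suffice when $n(1-a)>1$, and for Brownian bridge noise they do not when $n(1-a)<1$.

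**Keywords.** Functional data; Exact recovery; Lower bound.

## 1 Introduction

A short stretch of a curve that is free of noise already provides infinitely many exact equations. We study what such stretches are worth in the Functional Convolution Model (FCVM)

$$Y_i(t)=\int_0^t\theta(s)X_i(t-s)\,ds+\epsilon_i(t),\qquad 0\le t\le 1,\quad i=1,\dots,n. \tag{1}$$

Manrique, Crambes and Hilgert (MCH below) introduced the Functional Fourier Deconvolution Estimator (FFDE) for this model on the half-line, and proved that its error tends to zero as $n\to\infty$. Rates for the underlying ridge estimator appear in Manrique et al. [2018]. In the simulation of MCH, however, the noise stops halfway through the record. This suggests the strongest possible improvement of consistency: zero error with finitely many curves. We show that this improvement is possible, and we give a lower bound on the number of curves which matches except in cases of equality.

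The theory of Laplace deconvolution (Abramovich et al. [2013], Comte et al. [2017]) concerns noise that is present at all times. Exact recovery under sparse noise is known for finitely many unknowns (Candès and Tao [2005], and Xu et al. [2014] for convolutions) and for band-limited signals (Donoho and Logan [1992]). The closest result is in discrete time, where generic convolutional codes correct the erasure patterns allowed by counting equations and unknowns (Hutchinson et al. [2005], Tomás et al. [2012]). That argument rests on determinants. In (1), equations and unknowns are both infinite in number, and comparing lengths gives a wrong answer for some inputs (Section 2.2). In continuous time, the theorem of Titchmarsh [1926] and multichannel deconvolution (Berenstein and Patrick [1990]) give uniqueness from noise-free outputs. To our knowledge, no threshold was known for short pieces of the outputs.

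Our approach is to compare a covering number with a small ball probability, as in Sauer et al. [1991] and Wu and Verdú [2010]. We do this on a frequency band of width $N$, at a precision exponentially small in $N$, and count dimensions with the trace argument of Landau [1967]. At this precision, a subharmonicity argument shows that a nonzero causal kernel fills almost the whole band.

Sections 2 and 3 present the estimator and the results. Section 4 treats the design simulated by MCH, and Section 5 contains the proofs.

## 2 Model and Estimator

### 2.1 Notations

Functions of time are real and are extended by zero. We write $\|\cdot\|$ for the $L^2$ norm, $|E|$ for Lebesgue measure and $\operatorname{supp}$ for the closed support. The Fourier transform is $\hat f(\zeta)=\int f(t)e^{-\mathrm i\zeta t}dt$, and $\|f\|_{H^r}^2=\int(1+|\xi|)^{2r}|\hat f(\xi)|^2d\xi$. The Cameron–Martin space of a centered Gaussian element $Z$ is $CM(Z)$.

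### 2.2 General Hypotheses of the FCVM

**(H1)** $\theta\in L^2(I)$, where $I\subseteq[0,1]$ is a known finite union of closed intervals. The choice $I=[0,1]$ is allowed.

**(H2)** $(\epsilon_1,\dots,\epsilon_n)$ takes values in $L^2(0,1)^n$ and is independent of the inputs.

**(H3)** The $X_i$ are i.i.d. Their law on $L^2(0,1)$ is absolutely continuous with respect to that of $\sigma W_k+V$, where $\sigma>0$, $k\ge1$ is an integer,
$$W_k(t)=\int_0^t\frac{(t-u)^{k-1}}{(k-1)!}\,dW(u),$$
$W$ is a Brownian motion, and $V$ is any $L^2$-valued process independent of $W$.

**Hypothesis (H3)** covers every centered Gaussian $X$ such that $CM(X)$ contains the smooth functions that are flat at $0$. Indeed, the closed graph theorem then gives $CM(W_k)\subseteq CM(X)$ for some $k$, so the covariance of $X$ dominates that of some $\sigma W_k$. Fractional Brownian motions and Matérn processes are examples.

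Some such hypothesis is needed. Suppose that the noise vanishes only on an interval to the right of $I$. If the inputs are constant in time, this interval reveals only $\int\theta$, whatever $n$ is. If they are nonzero multiples of $1/(1+t)$, it determines $\theta$ by analyticity, however short it is.

The *quiet set* $J_i$ is the largest open subset of $(0,1)$ on which $\epsilon_i=0$ almost everywhere. It may be random and is not assumed known. For open sets $B=(B_1,\dots,B_n)$ in $(0,1)$, put

$$Q_B(t):=\sum_{i=1}^n|B_i\cap(0,t)|-|I\cap(0,t)|. \tag{2}$$

Let $t_-(B)$ and $t_+(B)$ be the first and the last maximizer of $Q_B$ on $[0,1]$.

### 2.3 Exact Fit Deconvolution Estimator (EFDE)

Call $B$ a *pattern* if each $B_i$ is a finite union of open intervals with rational endpoints. A pattern is *feasible* if the system

$$g*X_i=Y_i\ \text{ on }B_i,\qquad i=1,\dots,n, \tag{3}$$

has a solution $g\in L^2(I)$. Let $g_B$ be the solution of least norm. It is the limit of the ridge solutions of (3) as the penalty tends to zero, so feasibility and $g_B$ are measurable functions of the data.

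Enumerate the patterns, and let $\tilde t_n$ be the supremum of $t_-(B)$ over the feasible ones. For $s<\tilde t_n$, put $\tilde\theta_n(s):=g_B(s)$, where $B$ is the first feasible pattern with $t_-(B)>s$. Put $\tilde\theta_n(s):=0$ for $s\ge\tilde t_n$. The EFDE $(\tilde\theta_n,\tilde t_n)$ uses only the data and $I$.

## 3 Exact Recovery and Lower Bound

Hypotheses (H1)–(H3) hold throughout this section.

**Theorem 1** *For every $\theta$ and every law of the noise, almost surely,*
$$\tilde t_n=t_-(J)\qquad\text{and}\qquad\tilde\theta_n=\theta\ \text{ a.e. on }[0,t_-(J)].$$

**Theorem 2** *Suppose in addition that*

*(A1) the quiet sets $J_i$ are deterministic finite unions of intervals,*

*(A2) the $\epsilon_i$ are independent centered Gaussian, and $C_c^\infty((0,1)\setminus\overline{J_i})\subseteq CM(\epsilon_i)$.*

*Then, for every nonempty open interval $U\subseteq I\cap(t_+(J),1)$,*

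$$\inf_{\theta^*}\ \sup_{\theta\in L^2(I),\ \|\theta\|\le1}\mathbb E\|\theta^*-\theta\|^2_{L^2(U)}>0, \tag{4}$$

*where the infimum is over all estimators, including those that know the law of the noise.*

**Hypothesis (A2)** says that the noise is nondegenerate wherever it is present. When $Q_J$ has a single maximizer, the two theorems identify the recoverable part of $\theta$. They also show that not knowing the quiet sets costs nothing.

**Corollary 1** *(a) Let $I=[0,1]$ and $0<a<1$. If the noise vanishes on $(a,1)$ and $n(1-a)>1$, then $\tilde\theta_n=\theta$ almost surely. If the noises are independent Brownian bridges on $[0,a]$ and $n(1-a)<1$, then (4) holds for every nonempty open interval $U\subseteq(0,1)$.*

*(b) Suppose that the noises are i.i.d. and that, with positive probability, $\epsilon_1$ vanishes on some open subinterval of $(t_0,1)$. Then the probability that $\tilde\theta_n$ differs from $\theta$ on $[0,t_0]$ is exponentially small in $n$.*

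In (a), with Brownian inputs, one curve already distinguishes any two fixed kernels almost surely, because $((\theta-\theta')*X_1)(1)$ is a nondegenerate Gaussian variable. So the lower bound cannot be obtained by testing finitely many hypotheses.

The recovery is stable when the clean stretches are known and extend far enough beyond the support of the kernel.

**Theorem 3** *Let the $B_i$ be fixed finite unions of open intervals with $t_-(B)>\max I$. There are a constant $\alpha$ and an almost surely finite $K$ such that*

$$\|f\|_{H^{-\alpha}}^2\le K\sum_{i=1}^n\|f*X_i\|^2_{L^2(B_i)}\qquad\text{for all }f\in L^2(I).$$

*If $V=0$ in (H3), every $\alpha>k$ is admissible.*

Suppose, for instance, that the noise on the $B_i$ has norm at most $\delta$ and that $\|\theta\|_{H^r}\le1$ with $r>0$. By interpolation, least squares on the $B_i$ over this ball has $L^2$ error $O(\delta^{r/(r+\alpha)})$ as $\delta\to0$, with $n$ fixed.

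Finally, Titchmarsh's theorem says that $f*X_i$ starts when $f$ does. The next statement bounds the gaps that can follow.

**Corollary 2** *Almost surely, for every nonzero $f\in L^2(0,1)$, with $s_0=\min\operatorname{supp}f$, and every $t\in(s_0,1]$,*
$$\sum_{i=1}^n\big|(s_0,t)\setminus\operatorname{supp}(f*X_i)\big|\le\big|(s_0,t)\cap\operatorname{supp}f\big|.$$

## 4 The Simulation Design

MCH take $X_i$ and $\epsilon_i$ to be independent Brownian bridges on $[0,1/2]$, the second one rescaled, and zero on $[1/2,1]$. Their kernel is supported in $[0,1/2]$, and they use $n=150$ and $n=500$. Since the input stops early, (H3) fails. Classical tools settle this design when the curves are observed continuously.

**Theorem 4** *In this design, $\theta$ is almost surely the only solution in $L^2(I)$ of (3) with $B_i=(1/2,1)$, in each of the following cases:*

*(a) $I=[0,1/2]$ and $n=1$;*

*(b) $I=[0,1]$ and $n=2$.*

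*If $I=[0,1]$ and $n=1$, then (4) holds with $U=(0,1)$.*

By contrast, the FFDE has positive risk for every $n$ and every fixed ridge parameter $\lambda$. Given the inputs, its variance at frequency $\xi$ is $\mathbb E|\hat\epsilon_1(\xi)|^2\,S/(S+\lambda)^2$, where $S=\sum_i|\hat X_i(\xi)|^2$.

## 5 Proofs

In Sections 5.1–5.4 we only need almost sure properties of the inputs. By scaling and absolute continuity, it suffices to prove them for $X=W_k+V$.

### 5.1 A local estimate

We allow $p$ unknown functions and $q$ outputs, because Theorem 2 uses the transposed system. Let $A_1,\dots,A_p\subseteq[0,1]$ be finite unions of closed intervals, and $B_1,\dots,B_q\subseteq(0,1)$ finite unions of open intervals. Put $|A|_s=\sum_j|A_j\cap(s,1)|$, and define $|B|_s$ likewise. Assume that, for some $\tau\in(0,1)$,

$$\mu:=\min_{0\le s\le\tau}\big(|B|_s-|A|_s\big)>0. \tag{5}$$

Let $X_{ij}$ be independent copies of $X$. For $f\in H_A:=\bigoplus_jL^2(A_j)$, put $(Tf)_i=\sum_jf_j*X_{ij}$. Write $\|u\|_B^2=\sum_i\|u_i\|^2_{L^2(B_i)}$, which may be infinite for a distribution $u$. If $\|f\|\le1$, the Euclidean norm $|\hat f|$ is at most $1$ in the closed lower half-plane. Define

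$$D(m,R)=\{\xi-\mathrm iv:\ |\xi-m|\le R,\ 0<v\le R\}.$$

Put $M(R)=\exp(R^{3/2})$ if $V=0$, and $M(R)=e^{R/(2k)}$ otherwise.

**Proposition 1** *Assume (5) and fix $z\in L^2(0,1)^q$. There are a constant $C_0$ and an almost surely finite $R_0$ with the following property. If $R\ge R_0$ and $0\le m\le M(R)$ are integers, and $f\in H_A$ satisfies*
$$\|f\|\le1,\qquad\|(Tf-z)^{(k)}\|_B\le e^{-C_0R},$$
*then $|\hat f(\xi-\mathrm iv)|\le e^{-\tau v}$ on $D(m,R)$.*

**Proof.** Let $\eta\le1/10$ be the reciprocal of an integer, to be fixed in Step 4. Constants $C$ do not depend on $\eta$. For integers $y\ge1$ and $0\le m\le M(y)$, put

$$\delta=e^{-y/\eta},\qquad L=2y/\eta^2,\qquad N=12L/\eta^2,\qquad\Omega=\{\xi:\ \big||\xi|-m\big|\le N\}.$$

Thus $2N\le|\Omega|\le4N$. Let $\Omega_1$ and $\Omega_2$ be the neighborhoods of $\Omega$ of radii $\eta N$ and $2\eta N$, and let $d(\xi)=\operatorname{dist}(\xi,\Omega_1)$.

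For $s\in\eta\mathbb Z\cap[0,\tau]$, let $\mathcal G=\mathcal G(m,y,s)$ be the deterministic set of $f\in H_A$ with $\|f\|\le1$ such that

$$|\hat f(\xi-\mathrm iL)|\le e^{-sL}\quad\text{on }\Omega_2, \tag{6}$$
$$|\hat f(\xi-\mathrm iy)|\ge e^{-(s+2\eta)y}\quad\text{on }\Omega,\text{ outside a set of measure at most }\eta N. \tag{7}$$

Informally, these kernels start near time $s$ and fill the band $\Omega$. Steps 1–4 show that none of them fits $z$. The estimates hold for large $y$, uniformly in $m$, $s$ and $f$.

*Step 1: a filter.* Put $\omega=\eta/(4L)$, so that $\omega\eta N=3$. Let $\chi(\zeta)=c_L\big(\sin(\omega\zeta)/(\omega\zeta)\big)^{2L}$ have integral $1$ on $\mathbb R$, and hence on every horizontal line. Then $c_L\le C\omega\sqrt L$. Define $\rho$ by

$$\hat\rho(\zeta)=e^{-\mathrm i\eta\zeta/2}\int_{\Omega_1}\chi(\zeta-x)\,dx.$$

The function $\rho$ is real and, by the Paley–Wiener theorem, supported in $[0,\eta]$. On $\mathbb R$ we have $|\hat\rho|\le1$ and $\int|\hat\rho|=|\Omega_1|$, so $\|\rho\|_{L^1}\le\sqrt N$.

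For $v\ge0$ we have $|\chi(x-\mathrm iv)|\le c_Le^{\eta v/2}|\omega x|^{-2L}$. Its integral over $|x|\ge d$ is therefore at most $e^{\eta v/2}(\omega d)^{1-2L}$. Since $\omega d\ge3$ when $d\ge\eta N$, we get

$$|\hat\rho(\xi-\mathrm iv)|\le e^{-2L}d(\xi)^{-k-2}\quad(\xi\notin\Omega_2,\ v\ge0),\qquad|\hat\rho(\xi-\mathrm iy)|\ge e^{-\eta y}\quad(\xi\in\Omega). \tag{8}$$

In particular $\rho\in C^k$.

*Step 2: covering number.* Let $f\in\mathcal G$ and $g=\rho*f$. Invert the Fourier transform on the line $\operatorname{Im}\zeta=-L$. By (6), (8) and $e^{-\eta L}=\delta^2$,

$$|g(t)|\le Ce^{Lt}\big(N^{3/2}e^{-sL}+e^{-2L}\big)\le\delta\qquad\text{for }t\le s-\eta.$$

For $t>s-\eta$, the component $g_j$ is the sum of the functions $\rho*(f_j1_P)$, where $P$ runs over the intervals of $A_j\cap[s-2\eta,1]$. Expand each of them in a Fourier series on $P+[0,\eta]$. Its coefficients are those of $f_j1_P$ multiplied by values of $\hat\rho$. Dropping the frequencies outside $\Omega_2$ thus costs at most $e^{-2L}$ in norm, and leaves at most $|\Omega_2|(|P|+\eta)/(2\pi)+2$ real dimensions.

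Hence $g$ lies within $2\delta$ of a linear space, independent of $f$, of dimension

$$d_A\le\frac{|\Omega|}{2\pi}|A|_s+C\eta N. \tag{9}$$

We have $\|g\|\le1$, and the unit ball of this space is covered by $(3/\delta)^{d_A}$ balls of radius $\delta$. So there is a deterministic set $\mathcal N\subseteq\mathcal G$, with at most $(3/\delta)^{d_A}$ elements, such that every $f\in\mathcal G$ has some $f^\circ\in\mathcal N$ with $\|\rho*(f-f^\circ)\|\le6\delta$.

*Step 3: small ball probability.* Fix $f\in\mathcal G$ and $g=\rho*f$, and let
$$B_i'=\{t\ge s+4\eta:\ [t-\eta,t]\subseteq B_i\}.$$
On $B'_i$, the function $\rho*(Tf-z)_i^{(k)}$ is the sum of

$$Z_i(t)=\sum_j\int_0^1g_j(t-u)\,dW_{ij}(u)$$

and a term independent of the Brownian motions. The $Z_i$ are independent.

For $\phi\in L^2(B'_i)$, put $\psi(t)=\phi(1-t)$ and $\psi_y(t)=e^{-yt}\psi(t)$. These functions are supported in $E=1-B_i'\subseteq[0,1-s-4\eta]$, so

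$$e^{-2y}\|\psi\|^2\le e^{-2(s+4\eta)y}\|\psi_y\|^2. \tag{10}$$

Since $\|g*\psi\|\le\|\psi\|$,

$$\operatorname{Var}\langle Z_i,\phi\rangle=\int_0^1|g*\psi|^2\ge\int_0^\infty e^{-2yt}|g*\psi|^2dt-e^{-2y}\|\psi\|^2.$$

The last integral equals $(2\pi)^{-1}\int|\hat g(\xi-\mathrm iy)|^2|\hat\psi_y(\xi)|^2d\xi$. Let $G\subseteq\Omega$ be the symmetric set where the inequality in (7) holds. By (8), $|\hat g(\xi-\mathrm iy)|\ge e^{-(s+3\eta)y}$ on $G$. Together with (10), this gives

$$\operatorname{Var}\langle Z_i,\phi\rangle\ge e^{-2y}\|\phi\|^2\qquad\text{whenever}\quad\int_G|\hat\psi_y|^2\ge\tfrac12\int|\hat\psi_y|^2. \tag{11}$$

We now count such directions. Let $S_G$ and $S_\Omega$ be the compressions to $L^2(E)$ of the Fourier multipliers $1_G$ and $1_\Omega$. They are real operators with $0\le S_G\le S_\Omega\le1$. Also $\operatorname{tr}S_\Omega=|E||\Omega|/(2\pi)$ and $\operatorname{tr}(S_\Omega-S_G)\le\eta N$. The inverse transform $\Gamma$ of $1_\Omega$ satisfies $|\Gamma(t)|\le\min(N,1/|t|)$, and $E$ consists of at most $C$ intervals. Therefore

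$$\operatorname{tr}(S_\Omega-S_\Omega^2)=\int_E\int_{\mathbb R\setminus E}|\Gamma(t-u)|^2\,du\,dt\le C\log N.$$

The number of eigenvalues of $S_G$ in $[1/2,1]$ is at least
$$2\operatorname{tr}S_G^2-\operatorname{tr}S_G\ge2\operatorname{tr}S_\Omega^2-\operatorname{tr}S_\Omega-4\eta N\ge\frac{|E||\Omega|}{2\pi}-C\eta N.$$

Summing over $i$ and using (11), we find a subspace of $\bigoplus_iL^2(B'_i)$ of dimension

$$d_B\ge\frac{|\Omega|}{2\pi}|B|_s-C\eta N \tag{12}$$

on which the covariance of $Z$ is at least $e^{-2y}$. Bounding the Gaussian density on this subspace by its maximum gives

$$\mathbb P\big(\|\rho*(Tf-z)^{(k)}\|_{B'}\le e^y\delta\big)\le(e^{2y}\delta)^{d_B}. \tag{13}$$

*Step 4: union bound.* By (5), (9) and (12),
$$(1-2\eta)d_B-d_A\ge\mu N/\pi-C\eta N.$$
Fix $\eta$ so that the right side is at least $\mu N/4$. The sum of (13) over $\mathcal N$ is then at most $\exp(CN-\mu Ny/(4\eta))\le e^{-cy^2}$, with $c>0$. This is summable over $s$, $m\le M(y)$ and $y$. So, almost surely, for large $y$ no element of any of the nets satisfies the event in (13).

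It remains to pass from $\mathcal N$ to $\mathcal G$. On $(-\infty,1)$, the derivative $X_{ij}^{(k)}$ equals $\Xi_{ij}=\dot W_{ij}+V_{ij}^{(k)}$, where $\dot W_{ij}$ is white noise on $[0,1]$. The transform $F$ of this white noise and its derivative $F'$ are Gaussian, with second moments at most $1$ on $\mathbb R$. Hence

$$\mathbb E\sup_{[l,l+1]}e^{|F|}\le\mathbb E\int_l^{l+1}e^{|F|}(1+|F'|)\le C.$$

By the Borel–Cantelli lemma, $|F(\xi)|=O(\log(2+|\xi|))$ almost surely. The transform of $V_{ij}^{(k)}$ is $O(|\xi|^k)$. Moreover $|\xi|\le m+2N+d(\xi)$. With either definition of $M$, the matrix $\hat\Xi(\xi)$ therefore has norm at most $Ke^{2y/3}(1+d(\xi))^k$, with $K$ almost surely finite. Splitting the frequencies at $\Omega_2$ and using (8),

$$\|\rho*(T(f-f^\circ))^{(k)}\|_{B'}\le CKe^{2y/3}\big(N^k\delta+e^{-2L}\big)=o(e^y\delta).$$

Finally $\|\rho*u\|_{B'}\le\|u\|_B$. Thus, almost surely, for all large $y$,

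$$\|(Tf-z)^{(k)}\|_B>e^{-y/\eta}\qquad\text{for all }m\le M(y),\text{ all }s\text{ and all }f\in\mathcal G(m,y,s). \tag{14}$$

*Step 5: choice of a scale.* Suppose that $f\in H_A$, with $\|f\|\le1$, violates the conclusion of the proposition. We show that $f$ belongs to some $\mathcal G(m,y,s)$ with $y$ of order $R$. Put

$$h(r)=\inf\{-v^{-1}\log|\hat f(\xi-\mathrm iv)|:\ \xi-\mathrm iv\in D(m,r)\}.$$

This function is nonnegative and nonincreasing, and $h(R)<\tau<1$. Let $\Lambda=100/\eta^4$, and let $\gamma>0$ be a constant chosen below. By the pigeonhole principle, some $r=\Lambda^lR$ with $0\le l\le1/\gamma$ satisfies $h(r)-h(\Lambda r)<\gamma$.

Take $y=2r$ and $s_*=h(\Lambda r)$, and let $s$ be the largest multiple of $\eta$ not exceeding $s_*$. We have $L\le2N\le\Lambda r$, and $|\hat f(\xi-\mathrm iv)|$ is even in $\xi$. Hence (6) holds.

The function
$$w(\xi-\mathrm iv)=-\log|\hat f(\xi-\mathrm iv)|-s_*v$$
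is superharmonic, and nonnegative on the rectangle $|\xi-m|\le2N$, $0\le v\le y$. At some point $\zeta_*=\xi_*-\mathrm iv_*$ of $D(m,r)$ we have $w(\zeta_*)\le\gamma v_*$.

Seen from $\zeta_*$, the harmonic measure of the rectangle has density at least $c_\eta v_*/y^2$ on the segment $|\xi-m|\le N$, $v=y$. Indeed, after translation and scaling by $1/y$, the rectangle depends only on $\eta$, and $\zeta_*$ stays away from all sides except $v=0$. The bound then follows from Harnack's inequality and Hopf's lemma. Superharmonicity gives

$$\int_{m-N}^{m+N}w(\xi-\mathrm iy)\,d\xi\le\gamma y^2/c_\eta.$$

Choose $\gamma$, depending only on $\eta$, so small that $w(\xi-\mathrm iy)>\eta y$ on a subset of this segment of measure at most $\eta N/2$. By symmetry, (7) holds.

So $f\in\mathcal G(m,y,s)$ with $R\le y\le2\Lambda^{1/\gamma}R$. For large $R$, (14) contradicts the assumption on $f$ if we take $C_0=2\Lambda^{1/\gamma}/\eta$. ∎

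### 5.2 Proofs of Theorem 1 and the corollaries

**Proof of Theorem 1.** By (H2) we may fix the noise. We first show that, almost surely,

$$\text{for every pattern }B,\text{ every solution }g\text{ of (3) equals }\theta\text{ on }[0,t_-(B)]. \tag{15}$$

Let $t=t_-(B)>0$. The sets $A=I\cap[0,t]$ and $B_i\cap(0,t)$, with $p=1$ and $q=n$, satisfy (5) for each rational $\tau\in(0,t)$, because $Q_B(t)>Q_B(s)$ for $s<t$. By causality, $f=(g-\theta)1_{[0,t]}$ satisfies $f*X_i=\epsilon_i$ on $B_i\cap(0,t)$.

Take a positive integer $l\ge\|f\|$. Apply Proposition 1 to $f/l$ with $z=\epsilon/l$ and $m=0$, and let $R\to\infty$. We get $|\hat f(\xi-\mathrm iv)|\le le^{-\tau v}$ in the whole lower half-plane, so $f=0$ on $[0,\tau]$ by the Paley–Wiener theorem. Only countably many triples $(B,\tau,l)$ occur, which proves (15).

It follows that $\tilde\theta_n=\theta$ on $[0,\tilde t_n]$. If $B$ is feasible and $t=t_-(B)$, then (15) also gives $B_i\cap(0,t)\subseteq J_i$. Hence $Q_J(t)-Q_J(s)\ge Q_B(t)-Q_B(s)>0$ for all $s<t$, and so $\tilde t_n\le t_-(J)$.

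Conversely, take patterns increasing to $J$. They are feasible, and $Q_B\to Q_J$ uniformly. Every limit point of $t_-(B)$ therefore maximizes $Q_J$, so $\tilde t_n\ge t_-(J)$. ∎

**Proof of Corollary 1.** (a) If $n(1-a)>1$, then for $s<1$,
$$Q_J(1)-Q_J(s)\ge n(1-\max(a,s))-(1-s)>0,$$
so $t_-(J)=1$. In the second case $Q_J(t)=n(t-a)_+-t<0$ for $t>0$. Thus $t_+(J)=0$, and Theorem 2 applies.

(b) If $\sum_i|J_i\cap(t_0,1)|>1$, then $t_-(J)>t_0$. By Markov's inequality, the opposite event has probability at most $e\,(\mathbb Ee^{-|J_1\cap(t_0,1)|})^n$. ∎

**Proof of Corollary 2.** Almost surely, (15) holds with $\theta=0$ and $\epsilon=0$ for all sets $I$ with rational endpoints. Suppose that the inequality fails. Cover $\operatorname{supp}f$ closely by such a set $I$, and approximate the sets $(s_0,t)\setminus\operatorname{supp}(f*X_i)$ from inside by a pattern $B$, so that $Q_B(t)>0$. Since $Q_B\le0$ on $[0,s_0]$, we have $t_-(B)>s_0$. By (15), $f=0$ on $[0,t_-(B)]$, which contradicts the definition of $s_0$. ∎

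### 5.3 Proof of Theorem 3

Theorem 3 is the case $p=1$, $A_1=I$ and $\max I<\tau<t_-(B)$ of the following result.

**Proposition 2** *Assume (5), and suppose that every $A_j$ lies in $[0,\tau)$. For some constant $\alpha$, and for every $\alpha>k$ if $V=0$, there is an almost surely finite $K$ such that $\|f\|_{H^{-\alpha}}\le K\|Tf\|_B$ on $H_A$.*

**Proof.** Choose $\kappa\in(0,1)$ so small that (5) holds for the sets
$$A_j^+=A_j+[0,\kappa],\qquad B_i^-=\{t:[t-\kappa,t]\subseteq B_i\},$$
and that all $A_j^+$ lie in $[0,\tau_0]$ for some $\tau_0<\tau$. Apply Proposition 1 to these sets with $z=0$, and put $c=(\tau-\tau_0)/(2\pi)$. We claim that, for $R\ge\max(R_0,2)$, $m\le M(R)$ and $g\in H_{A^+}$,

$$\sup_{|\xi-m|\le1}|\hat g(\xi)|\le e^{C_0R}\|(Tg)^{(k)}\|_{B^-}+e^{-cR}\|g\|. \tag{16}$$

Let $\|g\|=1$. If the first term on the right exceeds $1$, there is nothing to prove. Otherwise, by Proposition 1, the subharmonic function $\log|e^{\mathrm i\tau_0\zeta}\hat g(\zeta)|$ is at most $-(\tau-\tau_0)v$ on $D(m,R)$. It is at most $0$ in the upper half-plane. Its mean on the circle of center $\xi$ and radius $R/2$ is thus at most $-cR$, which proves (16).

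Let $\varphi\in C_c^\infty(0,\kappa)$ be a probability density, and put $\varphi_m(t)=e^{\mathrm imt}\varphi(t)$. Then $|\hat\varphi_m|\ge1/2$ on $[m-1,m+1]$. Applying (16) to the real and imaginary parts of $\varphi_m*f$ gives

$$\sup_{|\xi-m|\le1}|\hat f(\xi)|\le4e^{C_0R}\|\varphi_m^{(k)}*(1_BTf)\|+4e^{-cR}\|\varphi_m*f\|. \tag{17}$$

Take $R=R_1+\min\{l\in\mathbb N:M(l)\ge m\}$, with an integer $R_1\ge\max(R_0,2)$. Then $e^{C_0R}\le Ce^{C_0R_1}(1+m)^{\alpha-k}$. This holds for $\alpha=k+2kC_0$, and for every $\alpha>k$ if $V=0$.

Square (17), multiply by $(1+m)^{-2\alpha}$ and sum over $m\ge0$. The rapid decay of $\hat\varphi$ gives, for each $r\ge0$,
$$\sum_{m\ge0}(1+m)^{-2r}|\hat\varphi(\xi-m)|^2\le C_r(1+|\xi|)^{-2r}.$$
Using this with $r=k$ and $r=\alpha$, and the evenness of $|\hat f|$, we obtain

$$\|f\|^2_{H^{-\alpha}}\le Ce^{2C_0R_1}\|Tf\|_B^2+Ce^{-2cR_1}\|f\|^2_{H^{-\alpha}},$$

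with $C$ independent of $R_1$. For large $R_1$ the last term is absorbed. ∎

### 5.4 Proof of Theorem 2

We shall build a kernel whose outputs can be mistaken for noise. It depends on the inputs, so a prior is needed to turn it into a lower bound.

**Lemma 1** *Let the noises be centered Gaussian, independent of each other and of the inputs. Suppose that, for almost every value of the inputs, there is $f\in1_I\,C^1[0,1]$ with $\|f\|_{L^2(U)}>0$ and $(f*X_i)|_{[0,1]}\in CM(\epsilon_i)$ for all $i$. Then (4) holds.*

**Proof.** Draw $\theta=1_I(Z_0+W^*)$ independently of the inputs and noises, where $Z_0$ is standard normal and $W^*$ is an independent Brownian motion. Fix the inputs. The vector $u=(f,-f*X_1,\dots,-f*X_n)$ belongs to the Cameron–Martin space of $\Theta=(\theta,\epsilon_1,\dots,\epsilon_n)$. Hence $\Theta=\Theta^\perp+Zu$, where $Z$ is a nondegenerate real Gaussian variable independent of $\Theta^\perp$.

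The outputs depend only on $\Theta^\perp$. Given $\Theta^\perp$, an estimator agrees with $\theta$ on $U$ for at most one value of $Z$. So every estimator is almost surely wrong on $U$.

This remains true after conditioning the prior on $\{\|\theta\|\le1\}$, which has positive probability. In particular, the posterior mean under the conditioned prior has positive Bayes risk. That risk is a lower bound for the left side of (4). ∎

**Proof of Theorem 2.** Write $t_+=t_+(J)$. The function $Q_J$ is piecewise linear, with negative slope just after $t_+$. So some interval $(t_+,t_++2\ell)\subseteq(0,1)$ meets no $J_i$. Moreover $Q_J(t_+)-Q_J(t)$ has a positive minimum on $[t_++\ell,1]$.

For small $\kappa\in(0,\ell)$, choose an open interval $U'$ of length $\kappa$ with closure in $U$. Let $I'$ be the set of points of $(I\cap(t_+,1))\setminus U'$ at distance more than $\kappa$ from the complement of that set. Let $J'_i$ be the closed $\kappa$-neighborhood in $[0,1]$ of $(J_i\cap(t_+,1))\cup\{1\}$. These operations change lengths by $O(\kappa)$, so for small $\kappa$,

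$$|I'\cap(0,t)|>\sum_i|J_i'\cap(0,t)|\qquad\text{for }t_++\ell\le t\le1.$$

Reverse time: take $p=n$, $q=1$, $A_i=1-J_i'$, $B_1=1-I'$ and $\tau=1-t_+-\ell$. Then (5) holds and every $A_i$ lies in $[0,\tau)$. With $T\psi=\sum_i\psi_i*X_i$, Proposition 2 gives, almost surely,

$$\|\psi\|_{H^{-\alpha}}\le K\|T\psi\|_{L^2(B_1)}\qquad\text{for all }\psi\in H_A. \tag{18}$$

Take a nonzero $f_0\in C_c^\infty(U')$. The functions $f_0*X_i$ are smooth, so the linear form $\psi\mapsto\sum_i(\psi_i*f_0*X_i)(1)$ is bounded on $H_A$ for the $H^{-\alpha}$ norm. By (18) and the Hahn–Banach theorem, it equals $-(f_1*T\psi)(1)$ for some $f_1\in L^2(I')$. Thus

$$\sum_i\int\psi_i(1-t)\,\big((f_0+f_1)*X_i\big)(t)\,dt=0\qquad\text{for all }\psi\in H_A.$$

This means that $(f_0+f_1)*X_i=0$ on $J'_i$ for every $i$.

Convolve $f_0+f_1$ with a smooth probability density supported in a sufficiently short interval $(0,\kappa')$. The result $f$ is smooth, has compact support in $I\cap(t_+,1)$, and is not zero on $U$. Each $f*X_i$ is smooth and vanishes near $\overline{J_i}\cup\{0,1\}$ in $[0,1]$. By (A2), Lemma 1 applies. ∎

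### 5.5 Proof of Theorem 4

We use two classical facts (see Levin [1996]). By Titchmarsh's theorem, the endpoints of the supports add under convolution of nonzero, compactly supported, integrable functions. By Lindelöf's theorem, an entire quotient of two functions of exponential type has exponential type.

Almost surely $\operatorname{supp}X_1=[0,1/2]$. Let $f\in L^2(I)$ satisfy $f*X_i=0$ on $(1/2,1)$ for $i\le n$. We must show that $f=0$.

(a) Here $f*X_1$ is supported in $[0,1]$, hence in $[0,1/2]$. If $f$ were nonzero, Titchmarsh's theorem would give $\max\operatorname{supp}f\le0$, which is impossible.

(b) We use the coprimeness argument of multichannel deconvolution. The functions $u_i=(f*X_i)1_{[0,1]}$ are supported in $[0,1/2]$. Both $u_1*X_2$ and $u_2*X_1$ equal $f*X_1*X_2$ on $[0,1]$ and vanish elsewhere. Hence $\hat u_1\hat X_2=\hat u_2\hat X_1$.

Almost surely $\hat X_2$ vanishes at none of the countably many complex zeros of $\hat X_1$. So $\Phi=\hat u_1/\hat X_1=\hat u_2/\hat X_2$ is entire and of exponential type.

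The function $\mathbb E|\hat X_1(\xi)|^2$ is continuous, positive, and equivalent to $1/(2\xi^2)$ at infinity. Keeping the real or the imaginary part, whichever has the larger variance, we get

$$\mathbb E\big(|\hat X_1(\xi)|^2+|\hat X_2(\xi)|^2\big)^{-1/2}\le C(1+|\xi|).$$

As the $\hat u_i$ are bounded on $\mathbb R$, it follows that $(1+|\xi|)^{-3}\Phi$ is integrable, on an almost sure event that does not depend on $f$.

Let $\varphi\in C_c^\infty(0,\kappa)$ be a probability density. By the Paley–Wiener theorem, $\Phi\hat\varphi=\hat v$ for a compactly supported function $v$, and $v*X_1=u_1*\varphi$. Titchmarsh's theorem gives $\operatorname{supp}v\subseteq[0,\kappa]$. Also $(f*\varphi-v)*X_1$ vanishes on $(-\infty,1)$, so the same theorem gives $f*\varphi=v$ there. Hence $f*\varphi=0$ on $(\kappa,1)$. Letting $\kappa\to0$ yields $f=0$.

Finally let $n=1$ and $I=[0,1]$. The function $\hat X_1$ has a complex zero $\zeta$, since a function of exponential type without zeros is an exponential and is not in $L^2(\mathbb R)$. For $f(t)=\operatorname{Re}e^{\mathrm i\zeta t}$ on $[0,1]$,

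$$(f*X_1)(t)=\operatorname{Re}\Big(e^{\mathrm i\zeta t}\int_0^te^{-\mathrm i\zeta u}X_1(u)\,du\Big).$$

This function is $C^1$ and vanishes at $0$ and on $[1/2,1]$. It therefore lies in $CM(\epsilon_1)$, and Lemma 1 applies. ∎

## 6 Conclusions

For inputs satisfying (H3) and a noise that pauses, consistency in the FCVM can be improved to exact recovery from finitely many curves. The recoverable part of the kernel is read from the balance of lengths (2), and under (A1)–(A2) no estimator recovers an unknown stretch beyond its last maximizer.

Two cases remain open. One is the interval between $t_-(J)$ and $t_+(J)$ when the maximum is tied, for example $n(1-a)=1$ in Corollary 1. The other is that of inputs which stop before the end of the record, beyond the design of Section 4. The EFDE searches over infinitely many patterns, and we do not give a numerical algorithm for unknown quiet sets.

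## References

Abramovich, F., Pensky, M. and Rozenholc, Y. (2013). Laplace deconvolution with noisy observations. *Electronic Journal of Statistics* 7, 1094–1128.

Berenstein, C. A. and Patrick, E. V. (1990). Exact deconvolution for multiple convolution operators: an overview, plus performance characterizations for imaging sensors. *Proceedings of the IEEE* 78, 723–734.

Candès, E. J. and Tao, T. (2005). Decoding by linear programming. *IEEE Transactions on Information Theory* 51, 4203–4215.

Comte, F., Cuenod, C.-A., Pensky, M. and Rozenholc, Y. (2017). Laplace deconvolution on the basis of time domain data and its application to dynamic contrast-enhanced imaging. *Journal of the Royal Statistical Society, Series B* 79, 69–94.

Donoho, D. L. and Logan, B. F. (1992). Signal recovery and the large sieve. *SIAM Journal on Applied Mathematics* 52, 577–591.

Hutchinson, R., Rosenthal, J. and Smarandache, R. (2005). Convolutional codes with maximum distance profile. *Systems & Control Letters* 54, 53–63.

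Landau, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Mathematica* 117, 37–52.

Levin, B. Ya. (1996). *Lectures on Entire Functions*. American Mathematical Society.

Manrique, T., Crambes, C. and Hilgert, N. (MCH). Estimation in functional convolution model. Conference paper.

Manrique, T., Crambes, C. and Hilgert, N. (2018). Ridge regression for the functional concurrent model. *Electronic Journal of Statistics* 12, 985–1018.

Sauer, T., Yorke, J. A. and Casdagli, M. (1991). Embedology. *Journal of Statistical Physics* 65, 579–616.

Titchmarsh, E. C. (1926). The zeros of certain integral functions. *Proceedings of the London Mathematical Society* 25, 283–302.

Tomás, V., Rosenthal, J. and Smarandache, R. (2012). Decoding of convolutional codes over the erasure channel. *IEEE Transactions on Information Theory* 58, 90–108.

Wu, Y. and Verdú, S. (2010). Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Transactions on Information Theory* 56, 3721–3748.

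Xu, W., Bai, E.-W. and Cho, M. (2014). System identification in the presence of outliers and random noises: a compressed sensing approach. *Automatica* 50, 2905–2911.
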